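# Learning Bayesian Networks: Exactly Four Closed Classes of Structures Are Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding the highest-scoring Bayesian network within a prescribed class of structures. Chickering, Geiger and Heckerman proved that, under the BDe metric, this problem is NP-hard for the structures with at most $k>1$ parents per node. We determine its complexity for every class that is closed under node deletion and disjoint union. First, we describe polynomial algorithms for four classes: the empty structures, the matchings, the branchings, and the cactus networks. Nodes in the last class may have two parents. Next, we show that every other closed class is NP-hard, even with binary variables and a uniform prior on structures. Finally, we show that without score equivalence only the first three classes remain tractable.

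## 1 Introduction

A score-based method for learning Bayesian networks must be told which structures to search. The best-known choice is to allow at most $k$ parents per node. For $k=1$ the best structure can be found in polynomial time [Chow and Liu, 1968, Edmonds, 1967]. Following a related result of Höffgen (1993), Chickering et al. (1995), referred to below as CGH, proved that the problem is NP-complete for every $k>1$, even under the BDe metric with prior equivalence. See also Chickering (1996).

Since then, researchers have examined other restrictions one at a time. Under various metrics, hardness is known for polytrees [Dasgupta, 1999], paths [Meek, 2001], bounded treewidth [Srebro, 2003, Korhonen and Parviainen, 2013], forests of bounded degree [Hemmecke et al., 2010], and several sparsity constraints on the skeleton or moral graph [Grüttemeier and Komusiewicz, 2022]. A separate line of work treats the large-sample limit [Chickering et al., 2004, Bhattacharyya et al., 2024]. Hardness for one class does not in general pass to its subclasses or superclasses. Paths, for example, are hard, yet they lie between matchings and branchings, which are easy.

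In this paper, we settle all classes closed under node deletion and disjoint union. There are uncountably many, and unless P = NP exactly four are tractable. The theorem of CGH is a special case. The classification also shows that the boundary does not lie between one parent and two: the largest tractable class allows two parents, whereas any closed class that admits a v-structure is hard.

The form of the result follows the theorems of Lewis and Yannakakis (1980) on node deletion and of Kirkpatrick and Hell (1983) on graph factors. The algorithms are applications of known ones. Our contribution is the proof that the list is complete.

## 2 Review of Scoring Metrics

Let $U$ be a set of $n$ discrete variables. A *structure* $B$ is a directed acyclic graph on $U$, and $\Pi_x$ is the parent set of $x$. The *skeleton* of $B$ is its underlying undirected graph. A *v-structure* is a node together with two nonadjacent parents.

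A metric is *decomposable* if the score of $B$ has the form $\prod_x s(x|\Pi_x)$. It is *score equivalent* if structures that assert the same independencies receive the same score. We assume that the local scores are positive rationals computable in polynomial time. We write $F(B)$ for the score of $B$ divided by the score of the empty structure.

The BD metric is specified by Dirichlet exponents, which may be chosen separately for each node and parent set. The BDe metric is the special case in which all exponents derive from one joint distribution $p$, given by a prior network [Heckerman et al., 1995]. With a uniform prior on structures, both metrics are decomposable and BDe is score equivalent.

Like CGH, we prove hardness using binary variables, a prior network with hidden nodes, and a database whose only case is $(1,\ldots,1)$. For this database, the local BDe scores are

$$s(x|\Pi_x)=p(x=1\mid \Pi_x=1,\ldots,1), \tag{1}$$

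and the local BD scores can be any rationals in $(0,1)$.

## 3 Classes of Network Structures

A nonempty class $\mathcal C$ of structures is *closed* if it is preserved by renaming nodes, deleting nodes, and taking disjoint unions. In particular, isolated nodes never affect membership. Polytrees, decomposable models and planar networks form closed classes. So do the structures satisfying any fixed bounds on parents, children, depth, treewidth or component size.

**$\mathcal C$-LEARN**
INSTANCE: Variables $U$, a complete database, a BDe metric with a uniform prior on the members of $\mathcal C$ over $U$, and a rational threshold.
QUESTION: Does some member of $\mathcal C$ over $U$ have a score that reaches the threshold?

As in CGH, the prior on structures is unnormalized. If $\mathcal C$ bounds the number of parents, the required exponents are listed in a table. Otherwise, they are supplied by a circuit. The problem is in NP whenever membership in $\mathcal C$ is.

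We call an undirected graph a *cactus* if all of its cycles have length three. Equivalently, each of its blocks is an edge or a triangle. A cactus need not be connected. The four *basic* classes, in increasing order, are:

1. the structures with no arcs;
2. the *matchings*, in which no two arcs share a node;
3. the *branchings*, in which every node has at most one parent;
4. the *cactus networks*, which have no v-structure and whose skeleton is a cactus.

**Theorem 1** *Let $\mathcal C$ be a closed class.*

*(a) If $\mathcal C$ is basic, then a highest-scoring member of $\mathcal C$ can be found in polynomial time, for every decomposable score-equivalent metric.*

*(b) Otherwise, $\mathcal C$-LEARN is NP-hard, even for binary variables and a single case. Moreover, for every $\delta>0$, it is NP-hard to find a member of $\mathcal C$ whose posterior probability is within a factor $2^{n^{1-\delta}}$ of the maximum.*

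Taking $\mathcal C$ to be the structures with at most $k>1$ parents gives the theorem of CGH. For $k>2$, their proof assigns prior probability zero to every structure in which some node has more than two parents. Here the prior is uniform on the whole class.

**Theorem 2** *With the BD metric in place of the BDe metric, the problem is solvable in polynomial time for the first three basic classes, and is NP-hard for every other closed class.*

## 4 Search Methods

### 4.1 Polynomial Algorithms for the Basic Classes

The first class is trivial. For matchings, we weight each pair of variables by the gain in log score from the better of its two arcs, and find a maximum-weight matching [Edmonds, 1965]. For branchings, we use the algorithm of Edmonds (1967). Neither method requires score equivalence.

For cactus networks we use matroid parity. Its connection with forests of triples is due to Lovász (1980), and Călinescu et al. (1998) applied it to cacti. Iwata and Kobayashi (2022) proved the following: given a matrix over a fixed finite field whose columns are partitioned into weighted pairs, a minimum-weight column basis consisting of pairs can be found in polynomial time. Applied to an incidence matrix over $GF(2)$ with negated weights, this finds a heaviest spanning tree consisting of prescribed pairs of edges.

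For a set $S$ of two or three variables, let $\gamma(S)$ be the value of $\log F$ on a structure that is complete on $S$ and has no other arcs. By score equivalence, the orientation does not matter. In a cactus network, a node and its parents form a clique, and so lie in one block. Decomposability therefore gives

$$\log F(B)=\sum_{\text{blocks } S}\gamma(S). \tag{2}$$

Every cactus is the skeleton of a cactus network: choose a root in each component and direct the edges along a breadth-first order. It remains to maximize Equation 2 over cacti.

We build a multigraph with one pair of edges, of weight $\gamma(S)$, for each $S$. For $S=\{a,b,c\}$ the pair is $ab,ac$. For $S=\{a,b\}$ it is $ab$ together with an edge on two new vertices. A collection of pairs is acyclic exactly when the corresponding sets are the blocks of a cactus.

Add an isolated vertex, if needed, to make the number of vertices even. Then add a vertex $r$ and a pair $rx,ry$ of weight zero for all distinct old vertices $x,y$. An acyclic collection of the original pairs leaves an even number of components among the old vertices, so the new pairs extend it to a spanning tree. A heaviest spanning tree of pairs thus yields a best cactus.

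Distinct scores are rationals of polynomial length, so computing the logarithms to polynomially many bits preserves the optimum. This proves Theorem 1(a) and the positive part of Theorem 2.

### 4.2 The Remaining Classes

A reduction for an arbitrary closed class cannot assume that any particular large structure is allowed or forbidden. We therefore examine structures at the boundary of the class, and turn them into gadgets.

If the class admits a v-structure, a childless node can choose between pairs of parents in two gadgets without connecting those gadgets. Closure under disjoint union then lets us analyze each gadget separately. If the class admits no v-structure, its skeletons are chordal, and we use chordless cycles to make choices exclude one another.

The proofs are in the Appendix. Each reduction uses only finitely much information about $\mathcal C$, so we need not assume that membership in $\mathcal C$ is decidable.

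## 5 Summary

We have determined the complexity of BDe structure learning for every closed class. Unless P = NP, four classes are tractable, and the cactus networks contain the other three. Score equivalence accounts for exactly one of the four.

Closure under disjoint union cannot be dropped from the theorem, because polytrees within a fixed number of arcs of a branching can be learned in polynomial time [Gaspers et al., 2012]. Our hard instances, like those of CGH, use an informative prior network. We have not classified the problem for uninformative priors or in the large-sample limit.

## References

[Bhattacharyya et al., 2024] Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.

[Călinescu et al., 1998] Călinescu, G., Fernandes, C., Finkler, U., and Karloff, H. A better approximation algorithm for finding planar subgraphs. *Journal of Algorithms*, 27.

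[Chickering, 1996] Chickering, D. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer.

[Chickering et al., 1995] Chickering, D., Geiger, D., and Heckerman, D. Learning Bayesian networks: Search methods and experimental results. In *Fifth International Workshop on Artificial Intelligence and Statistics*.

[Chickering et al., 2004] Chickering, D., Heckerman, D., and Meek, C. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5.

[Chow and Liu, 1968] Chow, C. and Liu, C. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14.

[Dasgupta, 1999] Dasgupta, S. Learning polytrees. In *Uncertainty in Artificial Intelligence*.

[Edmonds, 1965] Edmonds, J. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. NBS*, 69B.

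[Edmonds, 1967] Edmonds, J. Optimum branchings. *J. Res. NBS*, 71B.

[Garey and Johnson, 1979] Garey, M. and Johnson, D. *Computers and Intractability*. W. H. Freeman.

[Gaspers et al., 2012] Gaspers, S., Koivisto, M., Liedloff, M., Ordyniak, S., and Szeider, S. On finding optimal polytrees. In *AAAI*.

[Grüttemeier and Komusiewicz, 2022] Grüttemeier, N. and Komusiewicz, C. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20.

[Hemmecke et al., 2010] Hemmecke, R., Lindner, S., and Studený, M. Learning restricted Bayesian network structures. arXiv:1011.6664.

[Höffgen, 1993] Höffgen, K. Learning and robust learning of product distributions. In *Computational Learning Theory*.

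[Iwata and Kobayashi, 2022] Iwata, S. and Kobayashi, Y. A weighted linear matroid parity algorithm. *SIAM Journal on Computing*, 51.

[Kirkpatrick and Hell, 1983] Kirkpatrick, D. and Hell, P. On the complexity of general graph factor problems. *SIAM Journal on Computing*, 12.

[Korhonen and Parviainen, 2013] Korhonen, J. and Parviainen, P. Exact learning of bounded tree-width Bayesian networks. In *Artificial Intelligence and Statistics*.

[Lewis and Yannakakis, 1980] Lewis, J. and Yannakakis, M. The node-deletion problem for hereditary properties is NP-complete. *Journal of Computer and System Sciences*, 20.

[Lovász, 1980] Lovász, L. Matroid matching and some applications. *Journal of Combinatorial Theory B*, 28.

[Meek, 2001] Meek, C. Finding a path is harder than finding a tree. *Journal of Artificial Intelligence Research*, 15.

[Poljak, 1974] Poljak, S. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15.

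[Srebro, 2003] Srebro, N. Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143.

## Appendix: $\mathcal C$-LEARN is NP-Hard Outside the Basic Classes

Fix a closed class $\mathcal C$. In Section A.1, we reduce two selection problems to $\mathcal C$-LEARN. Sections A.2 and A.3 prove Theorem 1(b), and Section A.4 proves Theorem 2. Section A.5 contains the postponed proofs.

We use the NP-completeness of VERTEX COVER and INDEPENDENT SET in cubic graphs, HAMILTONIAN CIRCUIT in bipartite graphs, and directed FEEDBACK VERTEX SET [Garey and Johnson, 1979]. We also use the fact that subdividing an edge twice raises the independence number by exactly one [Poljak, 1974]. Consequently, the independence number of a graph can be read from that of any *even subdivision*, in which each edge is subdivided an even number of times.

### A.1 Reduction from Selection Problems to $\mathcal C$-LEARN

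A structure *covers* a set $T$ of at least two nodes if $T\subseteq\{x\}\cup\Pi_x$ for some $x\in T$. By acyclicity, this $x$ is unique. The covered sets form the characteristic imset of Hemmecke et al. (2010).

In the problem WEIGHT, we are given integer weights $t_T$ on sets of two to five nodes, and an integer $\tau\ge1$. Unspecified weights are zero. We ask whether some $B\in\mathcal C$ satisfies

$$W(B)\equiv\sum_{T\text{ covered by }B}t_T\ \ge\ \tau .$$

The four lemmas of this section are proved in Section A.5.

**Lemma 3** *If WEIGHT is NP-hard for $\mathcal C$, then the conclusions of Theorem 1(b) hold for $\mathcal C$.*

A *wedge* $(v;a,b)$ is the pair of arcs $a\to v\leftarrow b$, and $v$ is its *head*. An instance of WEDGE SELECTION is a threshold and a list of wedges with positive integer weights, such that the underlying graph of the whole list has no triangle. A *selection* is a sublist with distinct heads whose arcs form a member of $\mathcal C$. We ask whether the weight of some selection reaches the threshold.

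**Lemma 4** *WEDGE SELECTION reduces to WEIGHT.*

For the next two lemmas, suppose that no member of $\mathcal C$ has a v-structure, and let $\mathcal S$ be the class of skeletons of its members. Then $\mathcal S$ is closed under vertex deletion and disjoint union. Its members are chordal, because the last node of a cycle in a topological order has two parents on the cycle, and these are adjacent.

A *piece* is an edge, a triangle, a $K_4$, or a diamond ($K_4$ minus an edge). An instance of PIECE SELECTION is a threshold and a list of edge-disjoint pieces with positive integer weights. Here a *selection* is a sublist whose union is in $\mathcal S$.

**Lemma 5** *PIECE SELECTION reduces to WEIGHT.*

**Lemma 6** *If $\mathcal S$ is the class of all forests, then $\mathcal C$ is the class of branchings. If $\mathcal S$ is the class of all cacti, then $\mathcal C$ is the class of cactus networks.*

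We may declare some pieces *forced*. To do so, we give each a weight exceeding the total weight of the unforced pieces, and add these weights to the threshold.

### A.2 Proof of NP-Hardness: Classes with a V-Structure

In this section, some member of $\mathcal C$ has a v-structure. By node deletion, a single wedge is in $\mathcal C$.

Consider a fixed weighted list of wedges with a triangle-free underlying graph, together with three *ports*. A port is a pair of nodes that are nonadjacent in this graph, and ports may coincide. To *use* a port is to add a new childless node with that pair as its parents.

For $S\subseteq\{1,2,3\}$, let $f(S)$ be the largest weight of a selection that remains in $\mathcal C$ when the ports in $S$ are used. The list is a *cover gadget* if, for some $g$,

$$f(\emptyset)=g+1\qquad\text{and}\qquad f(S)=g\ \text{ for all }S\ne\emptyset .$$

By node deletion, $f$ is nonincreasing. It therefore suffices to check three facts: the heaviest selections have weight $g+1$, they admit no port, and some selection of weight $g$ admits all three ports together.

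**Lemma 7** *If a cover gadget exists, then WEDGE SELECTION is NP-hard.*

**Proof:** Let $G=(V,E)$ be a cubic graph. Take a copy of the gadget for each vertex, and assign its ports to the three incident edges. For each edge $e$, add a node $h_e$ and two wedges with head $h_e$, one on each port assigned to $e$. No triangle arises. Give these wedges a weight $M$ larger than the total weight of all gadgets.

In a selection, each $h_e$ is joined to at most one gadget. The structure is thus a disjoint union of gadgets with used ports, and it is in $\mathcal C$ exactly when each part is. An optimal selection gives parents to every $h_e$, so the gadgets with a used port form a vertex cover. Conversely, any vertex cover can serve all the $h_e$. The optimal weight is therefore $M|E|+(g+1)|V|$ minus the size of a smallest vertex cover. □

A *wedge structure* is a structure with a triangle-free skeleton in which every node has zero or two parents. A *book site* in a wedge structure $T$ is a pair of nonadjacent nodes, and a *fan site* is a single node.

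Given a site, we form $T[m]$ by adding $m$ childless nodes. At a book site, each has the site as its parent set. At a fan site, each has as parents the site and a new node of its own. When $T$ consists only of the site, we call $T[m]$ the *book* or the *fan* of size $m$.

**Lemma 8** *Suppose that $\mathcal C$ contains every book, and that $T[m]\notin\mathcal C$ for some wedge structure $T\in\mathcal C$, some book site and some $m$. Then a cover gadget exists. The same holds with fans in place of books.*

**Proof:** Choose such a $T$ with the fewest arcs. It has an arc, since otherwise $T[m]$ would be a book or fan together with isolated nodes. Let $X$ be a wedge of $T$ whose head has no child. Removing the two arcs of $X$ isolates its head, so $T-X\in\mathcal C$. By minimality, $(T-X)[m]\in\mathcal C$ for every $m$.

Let $j$ be largest with $T[j]\in\mathcal C$. List the wedges of $T[j]$ with weight one, and place three ports at the site. At a fan site, each port consists of the site and a new node. The full list is a selection, and by the choice of $j$ it admits no port. The list without $X$ admits all three ports, because $(T-X)[j+3]\in\mathcal C$. □

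**Theorem 9** *If some member of $\mathcal C$ has a v-structure, then WEDGE SELECTION is NP-hard.*

**Proof:** For $i,j,l\ge1$, let $Z(i,j,l)$ consist of four parentless nodes $c,d,p,q$ and

- $l$ nodes with parents $\{c,d\}$, one of which is $v$;
- $i$ nodes with parents $\{v,p\}$, one of which is $a$;
- $j$ nodes with parents $\{v,q\}$, one of which is $b$.

The following four cases are exhaustive.

*Case 1: some fan is not in $\mathcal C$.* Let $m\ge2$ be the least size of such a fan. Take a wedge $X$ with parents $x_1,x_2$, and attach a fan of size $m-1$ at each parent. Every set of these wedges that omits $X$ is a selection, being a disjoint union of smaller fans.

Let $I$ be a maximal selection containing $X$. It omits some wedge $Y_1$ at $x_1$ and some wedge $Y_2$ at $x_2$, because otherwise it would induce a fan of size $m$. By maximality, neither $I+Y_1$ nor $I+Y_2$ is a selection. However, $I-X+Y_1+Y_2$ is one.

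Take a second, primed copy of this configuration, and identify the head of $Y_2$ with the head of $X'$. The gadget lists $I$, $I'$ and $Y_2$, all with weight one. Its underlying graph is a forest. Its ports are the parent pairs of $Y_1$, $Y_1'$ and $Y_2'$.

A selection containing $Y_2$ omits $X'$ and a wedge of $I$. Hence $I\cup I'$ is the unique heaviest selection, and it admits no port. The selection $(I-X+Y_2)\cup(I'-X')$ weighs one less and admits all three ports. Lemma 7 applies.

*Case 2: every fan is in $\mathcal C$, but $Z(1,1,1)$ is not.* Let $T$ be a single wedge, with its head as a fan site. Then $T[2]=Z(1,1,1)$, so Lemmas 8 and 7 apply.

*Case 3: $Z(1,1,1)$ is in $\mathcal C$, but some book is not.* The structure $Z(i,j,l)$ has induced books of sizes $i$, $j$ and $l$. Hence we can choose $(i,j,l)$ coordinatewise maximal with $Z(i,j,l)\in\mathcal C$. List its wedges with weight one, and let $g+1$ be their number. Add the wedge $X=(v;a,b)$ with weight two, which does not change the underlying graph. The ports are $\{v,p\}$, $\{v,q\}$ and $\{c,d\}$.

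A selection containing $X$ omits $(v;c,d)$, which has the same head. By acyclicity, it also omits $(a;v,p)$ and $(b;v,q)$. Its weight is thus at most $g$. The unique heaviest selection is therefore $Z(i,j,l)$, and by maximality it admits no port.

Now select $X$ and all wedges other than those three. The weight is $g$. When all three ports are used, the result is the disjoint union of a book of size $l$ on $\{c,d\}$ and a copy of $Z(i,j,1)$ in which $a,b$ are the parents of $v$. Both are induced substructures of $Z(i,j,l)$, up to renaming, so their union is in $\mathcal C$. Lemma 7 applies.

*Case 4: every book is in $\mathcal C$.* By Lemmas 8 and 7, we may assume that adding a childless node at a book site never takes a wedge structure out of $\mathcal C$. Induction along a topological order then shows that $\mathcal C$ contains every wedge structure.

Here, as in CGH, hardness comes from acyclicity. Given a loopless instance of FEEDBACK VERTEX SET, replace the arcs entering each vertex by a binary in-tree, and then subdivide every arc. Each added vertex has one outgoing arc, so the minimum size of a feedback vertex set is unchanged. The underlying graph is now bipartite.

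For each vertex, list one wedge of weight one whose parents are its in-neighbors, padded to two with new nodes. A sublist is a selection exactly when the omitted heads meet every directed cycle. □

### A.3 Proof of NP-Hardness: Classes without V-Structures

We begin with a form of the vertex-cover reduction that we use three times.

**Lemma 10** *Suppose that, from a cubic graph $G=(V,E)$, we can build in polynomial time a list of pieces. The list consists of forced pieces, pieces $X_u$ and $R_u$ for each $u\in V$, and a piece $Y_{u,e}$ for each edge $e$ at $u$. Suppose also that the selections containing all forced pieces satisfy the following conditions.*

1. *None contains both $X_u$ and $Y_{u,e}$. Either all the $R_u$ are forced, or none contains both $X_u$ and $R_u$.*
2. *For $e=uv$, none contains all of $R_u,Y_{u,e},Y_{v,e},R_v$.*
3. *Let $V_0$ be a vertex cover, and choose an end $u(e)\in V_0$ of each edge $e$. Then the forced pieces, the $X_u$ with $u\notin V_0$, the $R_u$ with $u\in V_0$, and the $Y_{u(e),e}$ form a selection.*

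*Then the selection problem is NP-hard.*

**Proof:** Let $M=|V|+1$. Put $A=0$ if the $R_u$ are forced, and $A=2M|E|+M$ otherwise. Give weight $M$ to each $Y_{u,e}$, weight $A+1$ to each $X_u$, and weight $A$ to each unforced $R_u$. By Condition 3, a vertex cover of size at most $K\le|V|$ yields unforced weight at least $A|V|+M|E|+|V|-K$.

Conversely, consider a selection that contains the forced pieces and reaches this weight. By Condition 1 and the choice of $A$, it contains $R_u$ whenever it omits $X_u$. By Conditions 1 and 2, it contains at most one $Y_{u,e}$ for each $e$. By the choice of $M$, it contains exactly one. The vertices whose $X_u$ is omitted thus form a vertex cover, and there are at most $K$ of them. □

The *standard links* for $G$ are the edges $R_u=rz_u$ and $Y_{u,e}=z_uh_e$, on vertices $r$, $z_u$ and $h_e$. They form a bipartite graph. The four links in Condition 2 form a chordless cycle, and the links in Condition 3 form a forest.

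Let $P$ be an edge or a triangle. A *$P$-forest* is a graph whose blocks are copies of $P$, with isolated vertices allowed. A *family* is a class $\mathcal T$ of $P$-forests that contains $P$ and is closed under disjoint union, deletion of the edges of a block, and addition or deletion of isolated vertices.

In the problem SELECT($\mathcal T$), the pieces are edge-disjoint copies of $P$, and every triangle in their union is itself a piece. A selection is a sublist whose union is in $\mathcal T$.

If $P\in\mathcal S$, then the $P$-forests in $\mathcal S$ form a family $\mathcal T$, because deleting the edges of a block leaves components that are induced subgraphs. We claim that SELECT($\mathcal T$) is a special case of PIECE SELECTION. This follows from a fact that we use again below:

(∗) A chordal graph that is not a cactus has two triangles sharing an edge.

To see (∗), take a shortest cycle of length at least four, and note that a chord must split it into two triangles. In an instance of SELECT, no two triangles share an edge. Every chordal union of pieces is therefore a $P$-forest, which proves the claim.

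Let $J^+$ be the graph obtained from $J$ by attaching a new pendant copy of $P$ at every vertex.

**Lemma 11** *Let $\mathcal T$ be a family that omits some $P$-forest, and let $J\in\mathcal T$ have an edge. Then there is a family $\mathcal T^*$ such that $J\in\mathcal T^*$, $J^+\notin\mathcal T^*$, and SELECT($\mathcal T^*$) reduces to SELECT($\mathcal T$).*

**Proof:** Let $\mathcal T_0=\mathcal T$ and $\mathcal T_{i+1}=\{H:H^+\in\mathcal T_i\}$. As long as these classes contain $J$, they are families. Attaching a forced pendant piece at every vertex reduces SELECT($\mathcal T_{i+1}$) to SELECT($\mathcal T_i$).

Some connected $P$-forest is missing from $\mathcal T$. It can be grown from a vertex by attaching pendant pieces, so it is contained in a sufficiently high iterate $J^{+\cdots+}$. Hence $J$ eventually leaves the sequence. Let $\mathcal T^*$ be the last class before it does. □

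**Lemma 12** *Let $P$ be an edge. If a family $\mathcal T$ contains the path with two edges and omits some forest, then SELECT($\mathcal T$) is NP-hard.*

**Proof:** Apply Lemma 11 with $J$ the path with two edges. We may then assume that $\mathcal T$ omits $J^+$, which consists of three paths of lengths $1,2,2$ from a common vertex.

Suppose first that $\mathcal T$ contains every path. Take a bipartite instance of HAMILTONIAN CIRCUIT, and replace one vertex by two copies $s,t$ with the same neighbors. Attach a pendant path of two edges at each of $s$ and $t$. List all edges with weight one, and set the threshold so that only a spanning tree reaches it.

A Hamiltonian circuit yields a spanning path, which is in $\mathcal T$. Conversely, in a spanning tree, consider the path between the two pendant ends. Any further edge at a vertex of this path creates a copy of $J^+$. A spanning tree in $\mathcal T$ therefore equals this path, and yields a Hamiltonian circuit.

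Suppose instead that the longest path in $\mathcal T$ has $L\ge2$ edges. Given a cubic graph $G$, replace each vertex by a path of two *short* edges, and assign the three incident edges of $G$ to the three vertices of this path. For each edge of $G$, join its two assigned vertices by a new path of $L+1$ edges. Force its $L-1$ inner edges, and call the other two *end* edges. Short edges and end edges have weight one. This graph has no triangle.

Say that the two end edges of one path *conflict*, as do an end edge and a short edge that share a vertex. Together with the forced edges, a conflicting pair creates a path of $L+1$ edges, and so cannot be selected. A set without conflicts creates only disjoint paths of at most $L$ edges, and so can be selected.

Finally, the conflict graph is an even subdivision of $G$. The end edge at the middle of each short path represents the original vertex, and each edge of $G$ is subdivided zero, two or four times. Hence INDEPENDENT SET reduces to SELECT($\mathcal T$). □

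**Lemma 13** *Let $P$ be a triangle. If a family $\mathcal T$ omits some $P$-forest, then SELECT($\mathcal T$) is NP-hard.*

**Proof:** By Lemma 11, we may assume that $P^+\notin\mathcal T$. To *fatten* an edge is to complete it to a triangle with a new vertex. Let $\mathcal T_2$ be the family of forests that lie in $\mathcal T$ after all their edges are fattened. Fattening reduces SELECT($\mathcal T_2$) to SELECT($\mathcal T$). By Lemma 12, only two cases remain.

In the first case, $\mathcal T_2$ omits the path with two edges. Then the selections are exactly the sets of vertex-disjoint triangles. Subdivide every edge of a cubic graph twice. For each vertex of the result, list a triangle of weight one whose corners are its incident edges, adding a new corner if its degree is two. These triangles are edge-disjoint, and their union has no other triangle. The selections correspond to the independent sets of the subdivided graph.

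In the second case, $\mathcal T_2$ contains every forest. We apply Lemma 10 with the standard links, fattened. Let $X_u$ be a triangle on $z_u$ and two new vertices, and attach a forced pendant triangle at each of those two vertices.

Selecting $X_u$ together with a link at $z_u$ creates $P^+$, which gives Condition 1. The cycle of four links gives Condition 2. In Condition 3, each selected $X_u$ forms with its two pendant triangles a separate component, which is a fattened path. The remaining pieces form a fattened forest. The union is therefore in $\mathcal T$. □

**Lemma 14** *If $\mathcal S$ contains every cactus and some other graph, then PIECE SELECTION is NP-hard.*

**Proof:** By (∗), $\mathcal S$ contains a piece $Q$ on four vertices $q_0,q_1,q_2,q_3$. Form $Q^*$ by attaching a path $q_iq_i'q_i''$ at $q_i$ for each $i=1,2,3$.

*Case 1: $Q^*\notin\mathcal S$.* Grow $Q^*$ from $Q$ one leaf at a time. At some step we have a graph $T\in\mathcal S$ and a vertex $z$ such that adding a leaf at $z$ leaves $\mathcal S$. Use the standard links, and attach a copy of $T$ at each $z_u$ by identifying $z$ with $z_u$. Let $X_u$ be its copy of $Q$, and force its other edges.

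Condition 1 holds by the choice of $z$, and Condition 2 by chordality. The graph in Condition 3 is a disjoint union of a forest and copies of $T$. Lemma 10 applies.

*Case 2: $Q^*\in\mathcal S$.* Take a vertex $r$, a vertex $h_e$ for each $e\in E$, and a copy of $Q^*$ for each $u\in V$. In the copy for $u$, let $X_u=Q$, force the six path edges, and let $R_u=rq_0$. If $e$ is the $i$th edge at $u$, let $Y_{u,e}$ be the triangle on $q_0,q_i'',h_e$.

If $X_u$ and $Y_{u,e}$ are both present, then a shortest path from $q_0$ to $q_i$ in $Q$ extends through $q_i'$ and $q_i''$ to a chordless cycle of length at least four. This gives the first half of Condition 1. Condition 2 holds because $r$, $h_e$ and the two copies of $q_0$ would form a chordless cycle. In Condition 3, the vertex $r$, the vertices $h_e$, and the copies for $u\in V_0$ induce a cactus.

For a cactus $H$ containing $r$, let $H\langle m\rangle$ be obtained by adding $m$ copies of $Q^*$, each joined to $r$ by an edge at its $q_0$. If every $H\langle m\rangle$ is in $\mathcal S$, force all the $R_u$. The graph in Condition 3 then has the form $H\langle m\rangle$, and Lemma 10 applies.

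Otherwise, choose $H_0\langle m\rangle\notin\mathcal S$ with $m$ least over all cacti. Then $m\ge1$. Attach a copy of $H_0\langle m-1\rangle$ at $r$, and force all its blocks. Selecting both $X_u$ and $R_u$ would now induce $H_0\langle m\rangle$, which completes Condition 1. The graph in Condition 3 is the disjoint union of some $H\langle m-1\rangle$ and copies of $Q^*$. It is in $\mathcal S$ by the minimality of $m$, and Lemma 10 applies again. □

**Proof of Theorem 1(b):** By Lemmas 3, 4 and 5, it suffices to show that one of the two selection problems is NP-hard. Theorem 9 does so if some member of $\mathcal C$ has a v-structure. Suppose that none does.

If $\mathcal S$ contains no triangle, then by chordality its members are forests. Because $\mathcal C$ is not one of the first two basic classes, $\mathcal S$ contains the path with two edges. By Lemma 6, it omits some forest. Lemma 12 applies.

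If $\mathcal S$ contains a triangle $P$ and omits some $P$-forest, then Lemma 13 applies. Otherwise $\mathcal S$ contains every cactus, since fattening the bridges of a cactus exhibits it as an induced subgraph of a $P$-forest. By Lemma 6, $\mathcal S$ also contains some other graph. Lemma 14 applies. □

### A.4 Proof of NP-Hardness without Score Equivalence

**Proof of Theorem 2:** Every BDe metric is a BD metric, so only the cactus networks remain. A *triple* $(t,a,b)$ is an item that asks $a$ to take the parent set $\{t\}$ and $b$ to take $\{t,a\}$. It *occupies* $a$ and $b$.

For each vertex $u$ of a cubic graph $G$, create a triple $X_u=(t_u,a_u,b_u)$. Create also an item $Y_u$ that asks $t_u$ to take $\{b_u\}$, and that occupies $t_u$. Assign the three edges at $u$ to the nodes $t_u,a_u,b_u$.

For each edge of $G$, lay a new path between its two assigned nodes. The path has three edges if exactly one of these nodes is of the form $t_u$, and two edges otherwise. For each edge $ab$ of each path, create a triple $(t,a,b)$ with a new node $t$.

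Give value $1$ to the parent set asked of the last node of a triple, and to the parent set asked by $Y_u$. Give value $0$ to the parent set asked of the middle node of a triple, and to the empty set. Give value $-n$ to every other choice of node and parent set.

A cactus network of positive total value uses no set of value $-n$. If the last node $b$ of a triple takes $\{t,a\}$, then $t$ and $a$ must be adjacent, which forces $a$ to take $\{t\}$. The total value is thus the number of items realized.

Two items cannot both be realized if they occupy a common node, or if they are $X_u$ and $Y_u$. This conflict graph is an even subdivision of $G$. Conversely, any set of items without conflicts yields a cactus network. Indeed, each nontrivial component is either a single item, or a path triple with $X_u$ or $Y_u$ directed away from one of its nodes. The maximum total value is therefore the independence number of the conflict graph.

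Finally, let $\varepsilon=1/(4n^4)$, and choose the BD exponents so that a parent set of value $g$ has local score $(1+\varepsilon g)/2$. The absolute values in any structure sum to at most $n^2$. The estimate leading to Equation 4 below then shows that a threshold on the score decides whether the total value reaches a given integer. □

### A.5 Proof of Lemmas

**Proof of Lemma 3:** We first realize arbitrary rational factors $\rho_T\in(0,2)$ on the listed sets. The use of biased parities to encode weights follows Srebro (2003).

For each listed $T$, independently draw hidden bits $(y_{T,x})_{x\in T}$. An assignment has probability $2^{-|T|}\rho_T$ if it has an even number of zeros, and $2^{-|T|}(2-\rho_T)$ otherwise. Every proper subset of these bits is uniform. Let the variable $x$ be the conjunction of all its bits $y_{T,x}$ and one further independent fair bit.

This distribution is strictly positive on $U$. It has a prior network of polynomial size, in which each conjunction is computed by a chain. If $c_x$ is the number of bits in the conjunction for $x$, then

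$$p(x=1\text{ for all }x\in S)=\prod_{x\in S}2^{-c_x}\prod_{T\subseteq S}\rho_T .$$

This formula gives the required exponents in polynomial time. By Equation 1, $s(x|\Pi_x)$ equals $2^{-c_x}$ times the product of the $\rho_T$ with $x\in T\subseteq\{x\}\cup\Pi_x$. Hence

$$F(B)=\prod_{T\text{ covered by }B}\rho_T. \tag{3}$$

Given an instance of WEIGHT, let $\sigma=\sum_T|t_T|$. We may assume that $1\le\tau\le\sigma$. Put $\varepsilon=1/(4\sigma^2)$ and $\rho_T=1+\varepsilon t_T$. Expanding the product in Equation 3, we obtain

$$|F(B)-1-\varepsilon W(B)|\le e^{\varepsilon\sigma}-1-\varepsilon\sigma\le(\varepsilon\sigma)^2=\varepsilon/4. \tag{4}$$

The maximum of $F$ over $\mathcal C$ is thus at least $1+\varepsilon(\tau-1/4)$ for a yes-instance, and at most $1+\varepsilon(\tau-3/4)$ for a no-instance. This proves that $\mathcal C$-LEARN is NP-hard. The ratio of the two bounds exceeds $1+\varepsilon/3$.

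To widen the gap, take $N$ disjoint copies of these factors, and add a factor $2^{-N}$ for each pair of variables in different copies. A structure with an arc between copies has $F\le2^{-N}e^{N/4}<1$, and so is worse than the empty structure. Because $\mathcal C$ is closed, the new maximum is the $N$th power of the old one.

The gap now exceeds $2^{\varepsilon N/3}$. If one copy has $n_0$ variables, then $n=Nn_0$, and the gap exceeds $2^{n^{1-\delta}}$ as soon as $N^\delta\ge3n_0/\varepsilon$. In all our reductions $\sigma$ is polynomially bounded, so such an $N$ is polynomial. (The lemma is used, and the gap is claimed, only for such instances of WEIGHT; equivalently, its weights are written in unary.) □

**Proof of Lemma 4:** Let $H$ be the underlying graph of the list, and let $L$ exceed the total weight of the list. Give weight $-L$ to each edge of $H$. Give weight $2L+w$ to the node set of each listed wedge of weight $w$. These sets are distinct, because $H$ has no triangle.

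Let $L'$ exceed the sum of these positive weights. Give weight $-L'$ to each nonadjacent pair of $H$, and to the union of the node sets of any two listed wedges with a common head.

For a selection, $W$ equals its weight. Conversely, let $B\in\mathcal C$ have $W(B)\ge0$. Then $B$ covers no set of weight $-L'$, so its skeleton lies in $H$. Since $H$ has no triangle, the node set of a listed wedge is covered only if the wedge itself occurs in $B$. The wedges that occur have distinct heads. Hence $W(B)$ is their total weight, minus $L$ for each other arc. There can be no other arc, so $B$ is a selection. □

**Proof of Lemma 5:** In a structure without v-structures, the covered sets are exactly the cliques of the skeleton. Let $L$ exceed the total weight of the list. We encode a piece of weight $w$ as follows.

- An edge receives weight $w$.
- For a triangle, each edge receives $-L$, and the vertex set receives $3L+w$.
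- For a $K_4$, each edge receives $-L$, and the vertex set receives $6L+w$.
- For a diamond, the edge shared by its two triangles receives $-2L$, and the other four edges receive $-L$. The triangles receive $3L$ and $3L+w$.

Every pair that is not an edge of a piece receives a negative weight exceeding in magnitude the sum of all positive weights.

A piece contributes $w$ if all its edges are present, zero if none is, and at most $w-L$ otherwise. A structure with $W\ge0$ therefore has as its skeleton a union of whole pieces, and $W$ is their total weight. □

**Proof of Lemma 6:** Consider a connected cactus network with a parentless node $o$. The parents of any node lie in one block. Induction on the distance from $o$ therefore shows that, in each block, the node nearest to $o$ is a parent of the others. The network thus grows from $o$ by repeatedly attaching a block directed away from an existing node.

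Let $P$ be an edge in the forest case and a triangle in the cactus case. Let $H_i$ be obtained from a single vertex $o$ by applying the operation $J\mapsto J^+$ a total of $i$ times. Some member of $\mathcal C$ has as its skeleton two copies of $H_i$ glued at $o$. In one of the copies, $o$ has no parent, so all blocks of that copy are directed away from $o$.

Each application of the operation gives every existing node a new outward block. Consequently, this copy contains, as an induced substructure, every connected branching or cactus network, respectively, with at most $i$ blocks. Closure under node deletion and disjoint union completes the proof. □
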